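\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tZ}{\widetilde{\mathcal{Z}}}
\newcommand{\F}{\mathbb{F}_q}

\begin{document}
\title{\Large A Short Proof of the Asymptotic Capacity of\\
Double Blind $T$-Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In double blind $T$-private information retrieval (DB-TPIR), $N$ servers hold a
$K_1\times K_2$ array of independent uniform messages. One user chooses a row,
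another chooses a column, and both recover the selected message without error.
The choice of User $m$ is perfectly hidden from any $T_m$ servers and from the
other user. Lu, Jia and Jafar proved that the capacity as $K_1,K_2\to\infty$ is
$(1-(T_1+T_2)/N)^+$ under a bounded-latency constraint. Their converse is a
reduction to the capacity theorem for $X$-secure $T$-private information
retrieval. We give a direct proof, which couples the retrievals of all messages
and applies subadditivity of entropy. The bound does not depend on the message
size, so the latency constraint is unnecessary. With $M$ users and $X$-secure
storage, the same argument shows that the capacity tends to
$(1-(X+T_1+\cdots+T_M)/N)^+$ as all $M$ index ranges grow, as those authors
conjectured. A short account of the known achievable scheme makes the proof
self-contained.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR) is one of the basic primitives for
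accessing remote data privately. It lets a user read one of $K$ messages from
$N$ servers without telling any server which one \cite{CKGS}. For long messages
the figure of merit is the capacity, the best possible ratio of desired bits to
downloaded bits. The capacity is known for basic PIR \cite{SJ} and for privacy
against $T$ colluding servers \cite{SJT}. Its limit as $K\to\infty$ is also
known when the data must be hidden from any $X$ servers (XS-TPIR) \cite{JSJ}.

Lu, Jia and Jafar \cite{LJJ} introduced $M$-way blind $X$-secure $T$-PIR
(MB-XS-TPIR), in which each of $M$ users holds one coordinate of the desired
index. They achieved the rate $1-(X+T_1+\cdots+T_M)/N$ by cross-subspace
alignment and conjectured that it is asymptotically optimal. Their main theorem
proves optimality in the double blind case (DB-TPIR: $M=2$, $X=0$) under bounded
latency, meaning that the message size stays fixed as the number of messages
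grows. The purpose of this paper is to simplify the proof of that theorem.

The difficulty lies in the converse. In \cite{LJJ}, a DB-TPIR scheme is run on a
special database that lists every possible column, and the queries of the second
user are reinterpreted as secure storage. This needs exponentially many columns,
which is where bounded latency enters. After a manipulation of double limits,
the result follows from the XS-TPIR converse of \cite{JSJ}. That converse in
turn takes four lemmas, culminating in a recursion over the messages that uses
Han's inequality at each step.

Our contribution is to replace this whole chain by one count. Run the scheme once
for every message, and record each server's answers in a $K_1\times K_2$ table.
Privacy lets us arrange that $T_1$ of the servers always get the same query from
User 1, so their tables have identical rows. Likewise, $T_2$ other servers have
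tables with identical columns. These $T_1+T_2$ tables contain a vanishing
fraction of distinct entries. Yet the $N$ tables together determine the
database, so the remaining $N-T_1-T_2$ servers must supply essentially all of it.
The count does not involve the message size, and it works equally well for
$M$-dimensional tables. It therefore also removes the latency constraint and
proves the conjecture. We know of no earlier proof of these two extensions.

To place the argument in perspective, let us identify its antecedents. The
closest idea is due to Barkol, Ishai and Weinreb \cite{BIW}. They rule out
$T$-private $d$-multiplicative secret sharing among $N\le dT$ parties by holding
shares fixed while the secrets vary, which gives an impossibly short description
of a database. Our lemma may be viewed as a quantitative version of that idea,
for arbitrary answers and for any $N$. Holding one server's query fixed across
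indices is also a familiar step in single-user PIR, e.g., in \cite{BEP}. For one
user, Jia and Jafar \cite[Theorem 2]{JJ} showed that any $N-X-T$ servers must
asymptotically supply a full message's worth of download. For \emph{linear}
homomorphic secret sharing of degree-$d$ polynomials, Fosli, Ishai, Kolobov and
Wootters \cite{FIKW} proved the analogous rate bound $1-dT/N$. We use none of
these results. No novelty is claimed for the achievable scheme. It is the scheme
of \cite{LJJ}, written in the Lagrange form of Zhu, Yan and Tang \cite{ZYT}.

Section \ref{sec:model} gives the model and Section \ref{sec:results} the
results. Section \ref{sec:db} contains the complete proof for DB-TPIR. Section
\ref{sec:mb} extends it to MB-XS-TPIR, and Section \ref{sec:conc} concludes.

\emph{Notation:} We write $[1:N]=\{1,\ldots,N\}$,
$Y_{\mathcal I}=(Y_i)_{i\in\mathcal I}$ and $(x)^+=\max(x,0)$. A prime denotes
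transposition, and $\mathbf e_K(k)$ is the $k^{th}$ standard basis column of
$\F^K$. Random variables are discrete, and entropy is in $q$-ary units.

\section{Problem Statement: MB-XS-TPIR}\label{sec:model}
We use the model of \cite{LJJ}. The database $\W$ consists of $K=K_1\cdots K_M$
independent messages $\W(\bk)$, each uniform on $\F^L$, where
$\bk=(k_1,\ldots,k_M)$ and $k_m\in[1:K_m]$. Server $n\in[1:N]$ stores $\bS_n$.
The storage $\bS_{[1:N]}$ determines $\W$ and satisfies
\begin{align}
\text{[$X$-Security]}&& I(\W;\bS_{\cX})=0,&&|\cX|\le X.\label{eq:sec}
\end{align}
For $X=0$ we take $\bS_n=\W$. User $m$ has an index $\theta_m$, uniform on
$[1:K_m]$, and private randomness $\cZ_m$. The servers share randomness $\tZ$.
The variables $\bS_{[1:N]},\tZ,\theta_1,\ldots,\theta_M,\cZ_1,\ldots,\cZ_M$ are
mutually independent. Let $\bth=(\theta_1,\ldots,\theta_M)$.

User $m$ sends Server $n$ a query $Q_n^{(m,\theta_m)}$, a function of
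$(\theta_m,\cZ_m)$. The server sends all users an answer $A_n^{\bth}$, a
function of its $M$ queries, $\bS_n$ and $\tZ$. For every $m$ we require
\begin{align}
\text{[$T_m$-Privacy]}&&
 I\big(\theta_m;Q_{\cT}^{(m,\theta_m)}\big)&=0,\quad|\cT|\le T_m,\label{eq:priv}\\
\text{[Inter-user Privacy]}&&
 I\big(\theta_{[1:M]\setminus\{m\}};A^{\bth}_{[1:N]}\mid\theta_m,\cZ_m,\W(\bth)\big)&=0,\label{eq:inter}\\
\text{[Correctness]}&&
 H\big(\W(\bth)\mid A^{\bth}_{[1:N]},\theta_m,\cZ_m\big)&=0.\label{eq:corr}
\end{align}
In \cite{LJJ}, condition \eqref{eq:priv} also gives the colluding servers
$\bS_{\cT}$, $\tZ$ and their queries from the other users. These are jointly
independent of $(\theta_m,\cZ_m)$, so the two formulations are equivalent.

The rate is $R=L/D$, where $D$ is the total number of $q$-ary symbols in the $N$
answers, maximized over message realizations. As usual, an answer either has a
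length determined by the queries or is self-delimiting. Its entropy given the
queries is thus at most its expected length, and
\begin{align}
\sum_{n=1}^N D_n\le D,\qquad\text{where }
D_n=H\big(A_n^{\bth}\mid\bth,\cZ_{[1:M]}\big).\label{eq:D}
\end{align}
The converse uses no other property of $D$. In particular, it applies whether
the download is maximized or averaged over the queries.

For fixed $N,X,T_{[1:M]}$, let $R^*(q,L,K_{[1:M]})$ be the supremum of the rates
of all schemes, or $0$ if there is no scheme. The asymptotic capacities with and
without bounded latency are
\begin{align}
C^{\infty,b.l.}=\sup_{q,L}\ \lim_{K_1,\ldots,K_M\to\infty}R^*,\qquad
C^{\infty}=\lim_{K_1,\ldots,K_M\to\infty}\ \sup_{q,L}R^*.\label{eq:cap}
\end{align}
The $K_m$ may grow at arbitrary relative speeds. DB-TPIR is the case $M=2$, $X=0$.

\begin{remark}
We will not need a separate argument that the inner limit in $C^{\infty,b.l.}$
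exists. Our bounds give the same value whether it is read as an upper or a lower
limit.
\end{remark}

\section{Results}\label{sec:results}
Our first theorem contains Theorem 1 of \cite{LJJ}, which is the assertion about
$C^{\infty,b.l.}$.

\begin{theorem}\label{thm:db}
For all $q,L,K_1,K_2$, every DB-TPIR scheme satisfies
\begin{align}
R\le\Big(1-\frac{T_1+T_2}{N}\Big)^{+}
 +\frac1N\Big(\frac{T_1}{K_1}+\frac{T_2}{K_2}\Big).\label{eq:bound}
\end{align}
If $N>T_1+T_2$, the rate $1-(T_1+T_2)/N$ is achievable for all $K_1,K_2$, with
$L=N-T_1-T_2$ and any prime power $q\ge N+L$. Consequently,
\begin{align}
C^{\infty,b.l.}_{\text{\rm DB-TPIR}}=C^{\infty}_{\text{\rm DB-TPIR}}
=\Big(1-\frac{T_1+T_2}{N}\Big)^{+}.\label{eq:main}
\end{align}
\end{theorem}

Indeed, the last term of \eqref{eq:bound} tends to zero uniformly in $(q,L)$,
while one choice of $(q,L)$ achieves the stated rate for all $K_1,K_2$. Hence
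both orders of limit and supremum in \eqref{eq:cap} give \eqref{eq:main}. When
$N\le T_1+T_2$, the upper bound alone suffices.

Next we consider common randomness. Corollary 1 of \cite{LJJ} shows, for
$T_1=T_2=1$ and $K_1=K_2$, that dropping it from the scheme causes an inter-user
leakage that vanishes as $q\to\infty$. A symmetry argument shows that the
leakage is in fact zero.

\begin{corollary}\label{cor:zero}
For all $K_1,K_2$ and $N>T_1+T_2$, the scheme of Section \ref{sec:ach} still
satisfies \eqref{eq:priv}--\eqref{eq:corr} when its common randomness is set to
zero.
\end{corollary}

The proof is in the Appendix and is not needed for either theorem. It relies on
the uniform distribution of $\W$, and it makes no claim that the undesired
messages stay hidden.

Finally, we treat the general problem. The achievability below is Theorem 2 of
\cite{LJJ}, and its asymptotic optimality is the conjecture mentioned above.

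\begin{theorem}\label{thm:mb}
Let $\tau=X+T_1+\cdots+T_M$. For all $q,L,K_{[1:M]}$, every MB-XS-TPIR scheme
satisfies
\begin{align}
R\le\Big(1-\frac{\tau}{N}\Big)^{+}+\frac1N\sum_{m=1}^M\frac{T_m}{K_m}.\label{eq:boundM}
\end{align}
If $N>\tau$, the rate $1-\tau/N$ is achievable for all $K_{[1:M]}$, with
$L=N-\tau$ and any prime power $q\ge N+L$. Consequently,
$C^{\infty,b.l.}=C^\infty=(1-\tau/N)^+$.
\end{theorem}

\section{Asymptotic Capacity of DB-TPIR}\label{sec:db}
In this section we prove Theorem \ref{thm:db}.

\subsection{Theorem \ref{thm:db}: Converse}\label{sec:conv}
Fix any DB-TPIR scheme. The following lemma says that the download from a group
of servers that cannot see $\theta_m$ may be discounted by the factor $K_m$.

\begin{lemma}\label{lem}
Let $\cT_1,\cT_2\subset[1:N]$ be disjoint, with $|\cT_m|\le T_m$. Put
$w_n=1/K_m$ for $n\in\cT_m$, and $w_n=1$ for all other $n$. Then
$L\le\sum_n w_nD_n$.
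\end{lemma}

\begin{proof}
By \eqref{eq:priv}, the distribution of $Q^{(m,k)}_{\cT_m}$ is the same for all
$k\in[1:K_m]$. Draw $V_m$ from this distribution. Then, for each $k$, draw
$\cZ_m^k$ from the conditional distribution of $\cZ_m$ given that
$Q^{(m,k)}_{\cT_m}$ takes the drawn value $V_m$. Do this independently for
$m=1,2$, and independently of $(\W,\tZ)$. Each $\cZ_m^k$ is then distributed as
$\cZ_m$. With index $k$ and randomness $\cZ_m^k$, User $m$ sends the servers in
$\cT_m$ the same queries $V_m$, whatever $k$ is. Let $U$ consist of $\tZ$ and
all the $\cZ_m^k$.

For each $\bk=(k_1,k_2)$, run the scheme with indices $\bk$ on the inputs
$(\W,\tZ,\cZ_1^{k_1},\cZ_2^{k_2})$. This run is distributed exactly as the
original scheme conditioned on $\bth=\bk$. Record the answer of Server $n$ as
the entry $\bA_n(\bk)$ of a $K_1\times K_2$ table $\bA_n$. By construction, all
rows of $\bA_n$ are equal if $n\in\cT_1$, and all columns are equal if
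$n\in\cT_2$. Now
\begin{align}
KL&=H(\W\mid U)\label{eq:c1}\\
&\le\sum_n H(\bA_n\mid U)\label{eq:c2}\\
&\le\sum_n w_n\sum_{\bk}H\big(\bA_n(\bk)\mid U\big)\label{eq:c3}\\
&\le\sum_n w_n\sum_{\bk}H\big(\bA_n(\bk)\mid\cZ_1^{k_1},\cZ_2^{k_2}\big)
 =K\sum_n w_nD_n.\label{eq:c4}
\end{align}
Step \eqref{eq:c1} holds because $U$ is independent of $\W$. By correctness, run
$\bk$ reveals $\W(\bk)$, so the tables and $U$ determine $\W$. This and
subadditivity give \eqref{eq:c2}. Step \eqref{eq:c3} is subadditivity again. For
$n\in\cT_1$ we apply it to one row only, which determines the table and accounts
for $1/K_1$ of the sum over $\bk$. For $n\in\cT_2$ we apply it to one column,
and for the other servers to the whole table. In \eqref{eq:c4} we drop
conditioning, and then use the definition of $D_n$ with $\bth$ uniform.
\end{proof}

\subsection*{Proof of Converse of Theorem \ref{thm:db}}
Choose $\cT_1,\cT_2$ as in Lemma \ref{lem} so that together they contain
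$\min(N,T_1+T_2)$ servers. Apply the lemma to the $N$ cyclic shifts of this pair
of sets and add the inequalities. Every server occupies every position once, so
by \eqref{eq:D},
\begin{align}
NL\le\Big(\sum_n w_n\Big)\Big(\sum_n D_n\Big)
\le\Big((N-T_1-T_2)^++\frac{T_1}{K_1}+\frac{T_2}{K_2}\Big)D.\label{eq:avg}
\end{align}
Dividing by $ND$ gives \eqref{eq:bound}.\hfill$\square$

\subsection{Theorem \ref{thm:db}: Achievability}\label{sec:ach}
We present the scheme of \cite{LJJ} in the form of \cite{ZYT}. Let
$L=N-T_1-T_2>0$, and fix distinct
$f_1,\ldots,f_L,\alpha_1,\ldots,\alpha_N\in\F$. Let $\W^{(l)}$ be the
$K_1\times K_2$ matrix of the $l^{th}$ symbols of the messages, and let
$\lambda_l(x)=\prod_{j\ne l}(x-f_j)/(f_l-f_j)$.

The randomness $\cZ_m$ consists of independent polynomials $\bZ_{m,l}(x)$,
$l\in[1:L]$, each uniform among those of degree less than $T_m$ with
coefficients in $\F^{K_m}$. The common randomness is a uniform element
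$\widetilde Z(x)$ of the space $\mathcal V$ of scalar polynomials of degree less
than $N$ that vanish at $f_1,\ldots,f_L$. Define
\begin{align}
\bQ_{m,l}(x)&=\mathbf e_{K_m}(\theta_m)+(x-f_l)\bZ_{m,l}(x),\label{eq:Q}\\
A(x)&=\sum_{l=1}^L\lambda_l(x)\,\bQ_{1,l}(x)'\,\W^{(l)}\,\bQ_{2,l}(x)
 +\widetilde Z(x).\label{eq:A}
\end{align}
User $m$ sends $(\bQ_{m,l}(\alpha_n))_{l\in[1:L]}$ to Server $n$, which answers
with the single symbol $A(\alpha_n)$. The rate is $L/N$.

\emph{$T_m$-Privacy.} This is Shamir's secret sharing \cite{Shamir}. By
interpolation, the values of $\bZ_{m,l}$ at up to $T_m$ distinct points are
independent and uniform. Since $\alpha_n\ne f_l$, the queries to up to $T_m$
servers are jointly uniform for every value of $\theta_m$.

\emph{Correctness.} We have $\deg A\le L-1+T_1+T_2=N-1$, so the $N$ answers
determine $A$. Its value at $f_l$ is
$\mathbf e_{K_1}(\theta_1)'\W^{(l)}\mathbf e_{K_2}(\theta_2)$, the $l^{th}$
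symbol of $\W(\bth)$.

\emph{Inter-user Privacy.} Given $(\W,\bth,\cZ_1,\cZ_2)$, the polynomial $A$ is
uniform on a coset of $\mathcal V$. This coset consists of all polynomials of
degree less than $N$ whose values at $f_1,\ldots,f_L$ form $\W(\bth)$, so it
depends only on $\W(\bth)$. Hence $I(A;\W,\bth,\cZ_1,\cZ_2\mid\W(\bth))=0$,
which implies \eqref{eq:inter} by the chain rule. This completes the proof of
Theorem \ref{thm:db}.\hfill$\square$

\subsection{Example for Illustration}
Let $N=3$, $T_1=T_2=1$ and $K_1=K_2=\kappa$, and suppose that every answer has
$d$ symbols. With $\cT_1=\{1\}$ and $\cT_2=\{2\}$, the tables have the following
form, shown for $\kappa=3$:
\begin{align*}
\bA_1=\begin{bmatrix}a_1&a_2&a_3\\a_1&a_2&a_3\\a_1&a_2&a_3\end{bmatrix},\quad
\bA_2=\begin{bmatrix}b_1&b_1&b_1\\b_2&b_2&b_2\\b_3&b_3&b_3\end{bmatrix},\quad
\bA_3=\begin{bmatrix}c_{11}&c_{12}&c_{13}\\c_{21}&c_{22}&c_{23}\\c_{31}&c_{32}&c_{33}\end{bmatrix}.
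\end{align*}
Thus $\kappa^2$ messages are recovered from $2\kappa+\kappa^2$ answers. It
follows that $\kappa^2L\le(2\kappa+\kappa^2)d$, i.e., $R\le 1/3+2/(3\kappa)$.
For $\kappa=100$, Theorem \ref{thm:db} places the capacity between $1/3$ and
$0.34$, whereas the upper bound in Corollary 2 of \cite{LJJ} exceeds $2/3$.

\section{$M$-way Blind $X$-Secure $T$-Private Information Retrieval}\label{sec:mb}
We now prove the upper and lower bounds of Theorem \ref{thm:mb}. The capacity
formula follows from them as it did for Theorem \ref{thm:db}.

\subsection{Theorem \ref{thm:mb}: Converse}
Let $\cX,\cT_1,\ldots,\cT_M$ be disjoint sets of servers with $|\cX|\le X$ and
$|\cT_m|\le T_m$. Put $w_n=0$ on $\cX$, $w_n=1/K_m$ on $\cT_m$, and $w_n=1$
elsewhere. Draw the $\cZ_m^k$ as in Lemma \ref{lem}, independently across users
and independently of $(\bS_{[1:N]},\tZ)$. Run the scheme for every $\bk$ on the
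inputs $(\bS_{[1:N]},\tZ,\cZ_1^{k_1},\ldots,\cZ_M^{k_M})$, obtaining
$M$-dimensional tables $\bA_n$. Let $U$ consist of $\tZ$, all the $\cZ_m^k$, and
also $\bS_{\cX}$. Then:
\begin{enumerate}
\item $U$ is independent of $\W$. Indeed, $\bS_{\cX}$ is independent of $\W$ by
\eqref{eq:sec}, and the rest of $U$ is independent of $(\W,\bS_{\cX})$.
\item By correctness, the tables and $U$ determine $\W$.
\item For $n\in\cX$, the table $\bA_n$ is a function of $U$, so
$H(\bA_n\mid U)=0$. For $n\in\cT_m$, the entry $\bA_n(\bk)$ does not depend on
$k_m$, so the table consists of $K_m$ equal slices.
\end{enumerate}
These facts justify \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3},
respectively. In \eqref{eq:c4} we condition on
$\cZ_1^{k_1},\ldots,\cZ_M^{k_M}$, and obtain $L\le\sum_n w_nD_n$ again. Choose
the sets to cover $\min(N,\tau)$ servers, so that
$\sum_n w_n\le(N-\tau)^++\sum_m T_m/K_m$. Adding over cyclic shifts as in
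\eqref{eq:avg} gives \eqref{eq:boundM}.\hfill$\square$

\subsection{Theorem \ref{thm:mb}: Achievability}
Let $L=N-\tau>0$, and define $\lambda_l$, $\widetilde Z$ and the queries as in
Section \ref{sec:ach}. Now $\W^{(l)}$ is a $K_1\times\cdots\times K_M$ array.
Let $\widehat{\bZ}_l(x)$, $l\in[1:L]$, be independent uniform polynomials of
degree less than $X$ whose coefficients are arrays of this shape. With brackets
denoting entries, define
\begin{align}
\mathbf G_l(x)&=\W^{(l)}+(x-f_l)\widehat{\bZ}_l(x),\\
A(x)&=\sum_{l=1}^L\lambda_l(x)\sum_{\bk}[\mathbf G_l(x)]_{\bk}
 \prod_{m=1}^M[\bQ_{m,l}(x)]_{k_m}+\widetilde Z(x).
\end{align}
Server $n$ stores $\bS_n=(\mathbf G_l(\alpha_n))_{l\in[1:L]}$ and answers with
$A(\alpha_n)$. The storage determines $\W$ because $\deg\mathbf G_l\le X<N$.
Security and privacy both follow from the secret sharing argument above. Again
$\deg A\le L-1+\tau=N-1$ and $A(f_l)=\W^{(l)}(\bth)$, which gives correctness at
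rate $L/N$. Given all the inputs other than $\widetilde Z$, the polynomial $A$
is uniform on the coset of $\mathcal V$ determined by $\W(\bth)$, which gives
\eqref{eq:inter}.\hfill$\square$

\section{Conclusion}\label{sec:conc}
The converse for DB-TPIR follows from coupling the retrievals of all messages
and counting each repeated answer once. The same count settles the asymptotic
capacity of MB-XS-TPIR, with or without bounded latency. We have not determined
the exact capacity for finitely many messages, where our bounds differ by
$\frac1N\sum_m T_m/K_m$. The converse never uses inter-user privacy, and it is
natural to ask how much of this gap that constraint closes.

\appendix[Proof of Corollary \ref{cor:zero}]
Privacy from the servers and correctness hold for every value of $\widetilde Z$,
so only \eqref{eq:inter} needs proof. Consider User 1. Let $\mathbf P$ be the
permutation matrix that exchanges coordinates $1$ and $\theta_2$ (the identity
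if $\theta_2=1$). Put $\overline{\W}^{(l)}=\W^{(l)}\mathbf P$ and
$\overline{\bZ}_l=\mathbf P\bZ_{2,l}$. For every value of
$(\theta_1,\theta_2,\cZ_1)$ these are jointly uniform. Therefore
$Y=(\theta_1,\cZ_1,\overline{\W},\overline{\bZ}_{[1:L]})$ is independent of
$\theta_2$. Since $\mathbf P^2$ is the identity,
\begin{align*}
\W^{(l)}\bQ_{2,l}(x)
 =\overline{\W}^{(l)}\big(\mathbf e_{K_2}(1)+(x-f_l)\overline{\bZ}_l(x)\big),
\qquad \W(\theta_1,\theta_2)=\overline{\W}(\theta_1,1).
\end{align*}
With $\widetilde Z=0$, the tuple $(A,\theta_1,\cZ_1,\W(\bth))$ is thus a
function of $Y$, and so it is independent of $\theta_2$. This proves
\eqref{eq:inter} for User 1. For User 2, exchange rows instead of columns. The
values of the weights $\lambda_l(\alpha_n)$ play no role, so the argument also
covers the answers of \cite{LJJ}, whose weights are
$1/(f_l-\alpha_n)$.\hfill$\square$

\begin{thebibliography}{11}
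\bibitem{CKGS}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan, ``Private information
retrieval,'' \emph{Journal of the ACM}, vol.~45, no.~6, pp. 965--981, 1998.

\bibitem{SJ}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,''
\emph{IEEE Transactions on Information Theory}, vol.~63, no.~7, pp. 4075--4088,
2017.

\bibitem{SJT}
H.~Sun and S.~A. Jafar, ``The capacity of robust private information retrieval
with colluding databases,'' \emph{IEEE Transactions on Information Theory},
vol.~64, no.~4, pp. 2361--2370, 2018.

\bibitem{JSJ}
Z.~Jia, H.~Sun, and S.~A. Jafar, ``Cross subspace alignment and the asymptotic
capacity of $X$-secure $T$-private information retrieval,'' \emph{IEEE
Transactions on Information Theory}, vol.~65, no.~9, pp. 5783--5798, 2019.

\bibitem{LJJ}
Y.~Lu, Z.~Jia, and S.~A. Jafar, ``Double blind $T$-private information
retrieval,'' \emph{arXiv preprint arXiv:2008.03828}, 2020.

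\bibitem{BIW}
O.~Barkol, Y.~Ishai, and E.~Weinreb, ``On $d$-multiplicative secret sharing,''
\emph{Journal of Cryptology}, vol.~23, no.~4, pp. 580--593, 2010.

\bibitem{BEP}
S.~R. Blackburn, T.~Etzion, and M.~B. Paterson, ``PIR schemes with small
download complexity and low storage requirements,'' \emph{arXiv preprint
arXiv:1609.07027}, 2016.

\bibitem{JJ}
Z.~Jia and S.~A. Jafar, ``On the asymptotic capacity of $X$-secure $T$-private
information retrieval with graph based replicated storage,'' \emph{IEEE
Transactions on Information Theory}, vol.~66, no.~10, pp. 6280--6296, 2020.

\bibitem{FIKW}
I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters, ``On the download rate of
homomorphic secret sharing,'' \emph{arXiv preprint arXiv:2111.10126}, 2021.

\bibitem{ZYT}
J.~Zhu, Q.~Yan, and X.~Tang, ``Multi-user blind symmetric private information
retrieval from coded servers,'' \emph{arXiv preprint arXiv:2111.00467}, 2021.

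\bibitem{Shamir}
A.~Shamir, ``How to share a secret,'' \emph{Communications of the ACM}, vol.~22,
pp. 612--613, 1979.
\end{thebibliography}
\end{document}
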